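# Shortest Augmenting Paths for Multiroute Flows: How to Count a Shared Arc

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the maximum $m$-route flow problem, $m\ge2$, in a directed network $G=(V,A,u)$. The augmenting-path algorithm of Du and Chandrasekaran pushes flow along $m$ residual paths that may share arcs. To define a shortest augmentation, let an arc lying on $\tau$ of these paths count $c(\tau)$ times, where $c$ is nondecreasing, $c(0)=0$ and $c(1)=1$. We classify all such rules. For fixed $m$, the number of augmentations is polynomial in $|V|$ and $|A|$ under every tie-breaking if and only if $c$ is convex and $c(2)>2$. It is polynomial under some tie-breaking if and only if $c$ is convex. For every nonconvex $c$, including the rule that counts each arc once, it is undecidable whether the algorithm terminates, even when the capacities are integers at most $100m$. The rule $c(\tau)=2\tau-1$ ($\tau\geq1$) needs at most $6m|V||A|$ augmentations for every $m$. This gives the strongly polynomial implementation that Du and Chandrasekaran left open for $m>2$.

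**Keywords** multiroute flow, shortest augmenting path, convexity, undecidability

## 1 Introduction

**The Problem:** The augmenting-path method for ordinary maximum flows always terminates on integer capacities, and it becomes strongly polynomial when each path has the fewest arcs [6, 9]. In the multiroute problem, flow must travel along $m$ arc-disjoint paths at once. An augmentation then consists of $m$ residual paths, and these must sometimes overlap [1, 8]. The phrase "fewest arcs" is now ambiguous. We ask which ways of counting a shared arc give a good algorithm, and how badly the others fail.

Let $G=(V,A,u)$ be a connected directed network with source $s$, destination $t$ and finite positive capacities. Parallel arcs are allowed, and $m\ge2$ throughout. A *flow of value $v$* is a vector in $R^A$, with entries of either sign, whose net outflow is $v$ at $s$, $-v$ at $t$ and zero elsewhere. It is *acyclic* if its nonzero arcs, with the negative ones reversed, contain no directed cycle.

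**Definition 1.1** *An **$m$-route arc-flow** of value $\lambda$ is a flow $f$ of value $m\lambda$ whose **slacks***
$$f_e,\qquad u_e-f_e,\qquad \lambda-f_e\qquad(e\in A)$$
*are all nonnegative. Arc $e$ is **tight** if $f_e=\lambda$. The problem $m$-MFP is to maximize $\lambda$.*

Kishimoto [11] proved that this is equivalent to fractionally packing systems of $m$ arc-disjoint $s$-$t$ paths.

**Definition 1.2** *Let $f$ be an $m$-route arc-flow of value $\lambda$, and let $X(f)$ be the set of flows $x$ of value $m$ with*
$$x_e\ge0\ \text{ if } f_e=0,\qquad x_e\le0\ \text{ if } f_e=u_e,\qquad x_e\le1\ \text{ if } f_e=\lambda. \tag{1}$$

(1) *An **$m$-path** is an acyclic integer member of $X(f)$.*

(2) *A **counting rule** is a real sequence $0=c(0)<1=c(1)\le c(2)\le\dots\le c(m)$. It is **convex** if the increments $\Delta_\tau=c(\tau)-c(\tau-1)$ are nondecreasing.*

(3) *The **length** of an $m$-path $x$ is $L(x)=\sum_{e\in A}c(|x_e|)$.*

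An $m$-path is a sum of $m$ simple $s$-$t$ paths in the residual graph, $|x_e|$ of which use $e$. Hence $|x_e|\le m$ and $\sum_e|x_e|\le m(|V|-1)$. Acyclicity is not required in [8]. This makes no difference for shortest $m$-paths, since cancelling a cycle until one of its arcs drops out reduces the length.

**Algorithm AUG($c$)**

**Input:** A network $G$ and an integer $m$.

**Output:** An optimal $m$-route arc-flow, if the algorithm terminates.

**Step 0.** Set $f=0$ and $\lambda=0$.

**Step 1.** If there is no $m$-path, output $f$. Otherwise choose an $m$-path $x$ of minimum length.

**Step 2.** Take the largest $\delta$ for which $(f+\delta x,\lambda+\delta)$ has nonnegative slacks. Move to this pair and return to Step 1. ■

A *run* is an execution with any choices among ties in Step 1. By (1), every step $\delta$ is positive. If $f$ and $f'$ are $m$-route arc-flows of values $\lambda<\lambda'$, then
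$$\frac{f'-f}{\lambda'-\lambda}\in X(f). \tag{2}$$
A nonempty $X(f)$ contains an $m$-path, by flow integrality and cycle cancelling. Thus every finite run ends at an optimum.

**Previous Work:** Kishimoto [11] and Aggarwal and Orlin [1] solve $m$-MFP with at most $m$ ordinary maximum flow computations. This takes $O(m|V||A|)$ time with Orlin's algorithm [13]. Du and Chandrasekaran [8] introduced $m$-paths and the augmenting scheme above. For $m=2$ they examined the rules $c(2)=1$ and $c(2)=2$, their Versions 1 and 2, and showed that the iteration count of each can grow with the capacities. By allowing only bridges to be shared, they obtained an $O(|V||A|^2+|V|^2|A|\log|V|)$ implementation for $m=2$. They asked for a strongly polynomial implementation for $m>2$.

Bland extended the shortest-path analysis to steepest descent in linear programs. He bounded the number of augmentations by the number of variables times the number of distinct steepness values; see De Loera, Hemmecke and Lee [5, Corollary 2]. Our upper bounds adapt that argument. In fact, if the slacks $\lambda-f_e$ are made variables, steepest descent charges $|x_e|+|1-x_e|$ per arc, so a polynomial augmentation rule for $m$-MFP can also be extracted from Bland's theorem.

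Infinite runs of the ordinary Ford–Fulkerson method were studied by Zwick [14] and by Backman and Huynh [4]. Such runs need irrational capacities and paths that are not shortest. Disser and Skutella [7] and Fearnley and Savani [10] embedded NP-hard and PSPACE-hard computations in finite runs of optimization algorithms. Fitting an infinite computation into a bounded piecewise linear trajectory by repeated rescaling is an idea from the theory of hybrid systems; see Asarin and Maler [3].

**New Results:** We classify all counting rules. In the following table $m$ and $c$ are fixed, and "polynomial" means that the number of iterations is polynomial in $|V|$ and $|A|$.

| Counting rule | Polynomial under | Termination on integer capacities |
|---|---|---|
| convex, $c(2)>2$ | every tie-breaking | always |
| convex, $c(2)=2$, and either $m=2$ or $c(3)>3$ | some tie-breaking, not all | always |
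| convex, $m\ge3$, $c(3)=3$ | some tie-breaking, not all | can fail with bad ties |
| nonconvex | no tie-breaking | undecidable, for every tie-breaking |

The last row is the main result. A single violation of convexity, however small and at whatever multiplicity, lets the algorithm simulate an arbitrary counter machine. In particular this applies to Version 1 of [8].

We also show that the rule $2\tau-1$ is strongly polynomial when $m$ is part of the input, which answers the question of [8]. This concerns the augmenting-path method and does not improve on the running times of [1, 11].

Section 2 gives the upper bounds for convex rules. Section 3 treats the borderline $c(2)=2$, and Section 4 treats nonconvex rules. Section 5 concludes. The two appendices extend the construction of Section 4 beyond two routes.

## 2 Convex Rules

Let $c$ be convex. Let $\varphi:R\to R$ be the even function that interpolates $c$ linearly on $[0,m]$ and has slope $\Delta_m$ on $[m,\infty)$. It is convex. A *kink* is a point where its slope changes. Zero is always a kink, and $1$ is a kink exactly when $c(2)>2$.

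Extend $L$ to real vectors by $L(x)=\sum_e\varphi(x_e)$. Minimizing $L$ over $X(f)$ is a convex cost flow problem with integer bounds and breakpoints, so it has an integer optimum [2]. That optimum is acyclic because $\varphi$ is strictly increasing on $[0,\infty)$. Hence a shortest $m$-path minimizes $L$ over all of $X(f)$.

Write $f^k,\lambda^k,x^k,\delta^k$ for the data of iteration $k$. A *phase* is a maximal sequence of consecutive iterations with the same value of $L(x^k)$.

**Lemma 2.1** *If $c$ is convex, then every run has the following properties.*

(i) *The lengths $L(x^k)$ are nondecreasing, and there are at most $(m|V|)^m$ phases.*

(ii) *For each phase, arc $e$ and kink $b$, either $x^k_e\ge b$ throughout the phase or $x^k_e\le b$ throughout the phase.*

**Proof:** For $k<l$ and $k\le j\le l$, put $\omega_j=\delta^j/(\lambda^{l+1}-\lambda^k)$. These weights are positive and sum to one. By (2), the vector $z=\sum_j\omega_jx^j$ belongs to $X(f^k)$. Therefore
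$$L(x^k)\le L(z)\le\sum_{j=k}^{l}\omega_jL(x^j). \tag{3}$$
Taking $l=k+1$ gives $L(x^k)\le L(x^{k+1})$. The length of an $m$-path is determined by the numbers of arcs with $|x_e|=1,\dots,m$. Each of these numbers is less than $m|V|$, which proves (i).

If $k$ and $l$ lie in one phase, both inequalities in (3) are equalities. So Jensen's inequality holds with equality on every arc. It would be strict on $e$ if $x_e^k$ and $x_e^l$ lay strictly on opposite sides of a kink. This proves (ii). □

**Theorem 2.2** *If $c$ is convex and $c(2)>2$, then each phase has at most $3|A|$ iterations. Hence every run, on any real capacities, has at most $3|A|(m|V|)^m$ iterations.*

**Proof:** The three slacks of $e$ change at rates $x_e$, $-x_e$ and $1-x_e$. Since $0$ and $1$ are kinks, each slack is monotone during a phase. Every iteration reduces some positive slack to zero, and that slack stays zero for the rest of the phase. □

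**Theorem 2.3** *Let $c^*(\tau)=2\tau-1$ for $\tau\ge1$. For every $m$, each run of* AUG($c^*$) *has at most $6m|V||A|$ iterations. The algorithm has a strongly polynomial implementation with $O(m^2|V||A|^2)$ operations.*

**Proof:** The rule is convex and $c^*(2)=3$. All lengths are positive integers below $2m|V|$, so there are at most $2m|V|$ phases. Theorem 2.2 gives the iteration bound.

Step 1 is solved by $m$ successive shortest path computations starting from $x=0$, with marginal costs in $\{\pm1,\pm2\}$. The finite distances from $s$ are nondecreasing integers between $0$ and $2|V|$. With reduced costs and Dial's buckets [2], each computation therefore takes $O(|A|)$ time.

We may assume $m\le|A|$, since otherwise the optimum is zero. On rational data, an iteration multiplies the common denominator by at most $m$. So all numbers have polynomial size. □

## 3 The Borderline Case

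We first record that examples carry over to larger $m$.

**Lemma 3.1** *Let $c$ be any counting rule for $m$ routes, and let $2\le m'<m$. Add to $G$ a new source with $m'$ arcs to $s$ and $m-m'$ arcs to $t$, each of capacity larger than the $m'$-route optimum of $G$. The runs with $m$ routes on the new network correspond, step for step, to the runs with $m'$ routes on $G$ under the restriction of $c$.*

**Proof:** The $m$ new arcs carry $m\lambda$ in total and at most $\lambda$ each. So they are always tight, and they are never saturated. Every $m$-path has $x_e=1$ on each of them. Deleting them gives a bijection onto the $m'$-paths of $G$ that lowers every length by $m$ and preserves the step. □

**Theorem 3.2** *Let $c$ be convex with $c(2)=2$.*

(i) *If ties are broken by minimum $c^*$-length, there are at most $3|A|(m|V|)^m$ iterations.*

(ii) *There is a fixed graph on which integer capacities allow arbitrarily long runs.*

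(iii) *All runs on all networks with integer capacities are finite if and only if $m=2$ or $c(3)>3$.*

**Proof:** (i) A network has finitely many acyclic integer flows of value $m$. So for small $\varepsilon>0$, the chosen $m$-paths are shortest under the rule $(c+\varepsilon c^*)/(1+\varepsilon)$. Theorem 2.2 applies to this rule, and its bound does not depend on $\varepsilon$.

(ii) We use a variant of the example in [8]. By Lemma 3.1 assume $m=2$. Take four parallel arcs with capacities $1,1,M,M$. All 2-paths have length 2. Saturate the two unit arcs first. From then on, the slacks $\lambda-f_e$ of the other two arcs sum to 2. While $\lambda<M$, we can put both paths on one of these arcs that is not tight. Each such step is at most 2.

(iii) Suppose $m=2$ or $c(3)>3$. Call an iteration *plain* if $\delta=\lambda-f_e$ for an arc with $x_e=2$. Any other iteration reduces to zero a slack $f_e$, a slack $u_e-f_e$, or a slack $\lambda-f_e$ with $x_e\ge3$. In the last case $m\ge3$ and $2$ is a kink, so $x_e\ge2$ throughout the phase. In all three cases Lemma 2.1 shows that the slack stays zero for the rest of the phase. Hence only finitely many iterations are not plain.

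After the last of these, let $q$ be a common denominator of $f$ and $\lambda$. Plain iterations preserve this denominator, so each increases $\lambda$ by at least $1/q$. The run is therefore finite.

Otherwise $c(3)=3$, and by Lemma 3.1 we may assume $m=3$. Take three parallel arcs of capacity 1 and three of capacity $M\ge4$. All 3-paths have length 3. Saturate the unit arcs first, so that $\lambda=1$. Then put all three paths on one large arc, alternating between two of the large arcs. The slack $\lambda-f_e$ falls at rate 2 on the arc in use and rises at rate 1 on the other. The steps are $\frac12,\frac34,\frac38,\frac3{16},\dots$. The run is infinite and $\lambda$ tends to 3, whereas the optimum is $M+1$. □

## 4 Nonconvex Rules

A *two-counter machine* is a finite list of instructions, started at instruction 1 with both counters zero. There are three kinds of instruction.

- An *increment* adds one to a counter and goes to instruction $k'$.
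- A *test* subtracts one from a counter and goes to $k'$ if the counter is positive. Otherwise it goes to $k''$.
- A *halt* stops the machine.

It is undecidable whether such a machine halts [12].

**Theorem 4.1** *Fix $m\ge2$ and a nonconvex counting rule $c$. From a two-counter machine one can compute a network, with integer capacities at most $100m$, that has the following properties.*

(i) *If the machine halts, every run of* AUG($c$) *is finite.*

(ii) *If it does not halt, every run is infinite and its values converge to a number below the optimum.*

*Consequently, termination of* AUG($c$) *is undecidable however ties are broken.*

By Lemma 3.1 we may assume that the first violation of convexity occurs at $m$, so that
$$1=\Delta_1\le\dots\le\Delta_{m-1}>\Delta_m\ge0.$$
Put
$$\gamma=1+\Delta_m/\Delta_{m-1}\in[1,2).$$
There are three cases.

- If $m=2$, then $\gamma=c(2)$. This case is completed in Section 4.3.
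- If $m\ge3$ and $c(3)>2$, the proof is completed in Appendix A.
- Otherwise $m=3$ and $c(2)=c(3)=2$. This case is treated in Appendix B.

Let $g=2$ in the first two cases and $g=3$ in the third.

The network will store numbers as flows on designated arcs. Each operation on these numbers has its own long arc. The discount for sharing draws the paths onto a single long arc, and this prevents the algorithm from mixing two operations.

### 4.1 A Register Program

Give the machine a third counter and a new instruction, *rescale*, which multiplies all counters by $g$. On each exit of each original instruction, insert a rescale followed by code that divides the first two counters by $g$.

To divide a counter holding $ga$, repeatedly decrement it $g$ times and increment the third counter, until a test finds it empty. Then move the third counter back one unit at a time. This executes $(g+3)a+2\le6a+2$ instructions.

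A *round* is an original instruction together with the inserted code. After $r$ original instructions the counters of the original machine sum to at most $r$. So round $r$ executes at most $6r+6\le12r$ instructions.

We implement the modified machine by *transfers* between nonnegative real registers, all initially zero. The registers are $S$, the counters $C_1,C_2,C_3$, a register $R_k$ for each instruction $k$, and auxiliary registers $Q_k,Q'_k,H_k$.

| Purpose | Transfers |
|---|---|
| start | $\emptyset\to S+R_1$ |
| $k$ increments counter $j$ | $R_k\to Q_k$; $\quad Q_k\to C_j+R_{k'}$ |
| $k$ tests counter $j$ | $R_k+C_j\to Q_k$; $\quad Q_k\to R_{k'}$; $\quad R_k\to Q'_k$; $\quad Q'_k\to R_{k''}$ |
| $k$ rescales | $R_k\to H_k$; $\quad gH_k\to R_{k'}$ |
| stop | $\emptyset\to\emptyset$ |

Performing a transfer with step $\delta$ *consumes* $\delta$ from each register on its left, or $g\delta$ for the term $gH_k$. It *produces* $\delta$ in each register on its right. The register $S$ may not exceed 1. A transfer is *enabled* if a positive step is possible.

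The start transfer has *rank* 0, the transfers $R_k+C_j\to Q_k$ have rank 1, and the stop transfer has rank 3. All others have rank 2.

**Lemma 4.2** *Repeatedly perform an enabled transfer of least rank with the largest possible step, until the stop transfer is selected. The choice is always unique. The stop transfer is selected if and only if the machine halts. The steps performed sum to at most 97.*

**Proof:** The start transfer is performed once, with step 1. Thereafter, just before instruction $k$, there is a *unit* $\varepsilon>0$ such that $R_k=\varepsilon$, each $C_j$ is $\varepsilon$ times counter $j$, and all other registers except $S$ are zero.

Indeed, in such a state a non-halting instruction is carried out by two uniquely determined transfers from its row. Both have step $\varepsilon$, except for the second transfer of a rescale. That transfer has step $\varepsilon/g$ and changes the unit to $\varepsilon/g$, which multiplies the represented counters by $g$. At a halt instruction only the stop transfer is enabled.

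The unit in round $r$ is at most $2^{1-r}$. So the steps sum to at most $1+\sum_{r\ge1}24r\,2^{1-r}=97$. □

### 4.2 The Core Network

In this subsection $g=2$. Arcs have nonnegative integer *weights* $w_e$. The *cost* of an integer flow $\xi$ with $|\xi_e|\le2$ is
$$\operatorname{cost}(\xi)=\sum_{|\xi_e|=1}w_e+\gamma\sum_{|\xi_e|=2}w_e .$$
Put $B=\lceil2/(2-\gamma)\rceil$ and $D=2B+25$.

Give each register other than the $H_k$ a *position* $\theta$. It is $3$ for the register $Q_k$ of an increment, $-3$ for the register $Q_k$ of a test, and $0$ otherwise. The registers $R_k$ form the *right group*, and the rest form the *left group*. Within a group, a transfer produces at most one register and consumes at most one. If it does both, the consumed register has position exactly 3 above the produced one.

For each group we build a *panel*. It has two sources $s_1,s_2$, and for each transfer $i$ it has an end vertex $y_i$ and a *standard flow* that sends one unit from each source to $y_i$.

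**Ports.** A *port* at position $\theta$ has vertices $p,q$, an arc $(s_1,p)$ of weight $D+\theta$, and an arc $(s_2,q)$ of weight $D-\theta$. Each register of the group that has a position gets a port, with a *register arc* $(p,q)$ of weight zero. A *blank port* has $p=q$ and no register arc.

Suppose transfer $i$ involves no register $H_k$ of the group. Its *low port* is that of the register it produces in the group, and its *high port* is that of the register it consumes. Any missing port is supplied by a new blank port, placed so that the high position exceeds the low one by 3. Use positions 0 and 3 if both are missing. All positions lie in $[-6,6]$.

Create a vertex $y_i$ with two entering arcs of weight 2, one from the vertex $q$ of the low port and one from the vertex $p$ of the high port. The standard flow goes from $s_1$ through the low port and from $s_2$ through the high port. It crosses the produced register arc forwards and the consumed one backwards. Its cost is $2D+1$.

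**Dividers.** For each $H_k$ in the group, create vertices $o,p,q,y$, a register arc $(p,q)$ of weight zero, and the following arcs.

| Arc | $(s_1,o)$ | $(s_2,o)$ | $(s_2,y)$ | $(s_1,p)$ | $(o,q)$ | $(q,y)$ |
|---|---|---|---|---|---|---|
| Weight | $D$ | $D$ | $D$ | $D+B-1$ | $B$ | $B$ |

The transfer producing $H_k$ has end vertex $y$. Its standard flow follows $s_1,p,q,y$ and $s_2,y$. The transfer consuming $H_k$ has end vertex $p$. Its standard flow sends both units through $o,q,p$, so it equals $-2$ on the register arc.

**Lemma 4.3** *Let $\xi$ be an acyclic integer flow in a panel that sends one unit from each source to $y_i$, using arcs in either direction. If $\xi$ is not the standard flow of $i$, its cost exceeds that of the standard flow by at least 1.*

**Proof:** Standard flows cost at most $2D+2B-1$. A flow using three or more arcs incident with the sources costs at least $3(D-6)>2D+2B$. So assume that exactly one arc is used at each source. Then $\xi$ is the sum of simple paths $P_1$ from $s_1$ and $P_2$ from $s_2$, with no cancellation, and each path avoids the other source. After their first arcs, both stay in the component of $y_i$ in the panel with its sources deleted.

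*Case 1: $y_i$ belongs to a divider.* The component is a tree, so $\xi$ is determined by the vertices at which $P_1$ and $P_2$ enter it. The costs, less $2D$, are as follows.

| Entries of $P_1,P_2$ | $p,y$ | $o,y$ | $p,o$ | $o,o$ |
|---|---|---|---|---|
| End vertex $y$ | $2B-1$ | $2B$ | $(2+\gamma)B-1$ | $2\gamma B$ |
| End vertex $p$ | $2B-1$ | $2B$ | $2B-1$ | $\gamma B$ |

In the first row the standard flow is the first entry, and the others are at least $2B$. In the second row it is the last entry, and $\gamma B\le2B-2$.

*Case 2: $y_i$ is attached to ports.* Passing through a vertex $y_j$ adds weight 4 and changes the position by 3. Thus a path that reaches a port of position $\theta$ after $n$ such passages has weight at least
$$D+\theta+n\quad\text{from }s_1,\qquad D-\theta+n\quad\text{from }s_2. \tag{4}$$
Let $v$ be the first vertex of $P_2$ that lies on $P_1$. Since $\gamma\ge1$, the cost of $\xi$ is at least the weight of $P_1\cup P_2$. This is at least the weight of $P_1$ plus the weight of $P_2$ up to $v$.

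If $v$ is in a port, the two initial segments weigh at least $2D$ by (4), and the rest of $P_1$ weighs at least 2.

If $v=y_j$, the paths arrive from the two different ports of $j$. By (4) the initial segments weigh at least $2D-3+4=2D+1$, with equality only if they form the standard flow of $j$. If $j\ne i$, the rest of $P_1$ adds at least 2.

Weights are integers, so $P_1\cup P_2$ weighs at least $2D+2$ unless $\xi$ is the standard flow of $i$. □

We now assemble the *core*. Take the left panel as it is. Reverse all arcs of the right panel, keeping the values of its standard flows, and rename its sources $t_1,t_2$ and its end vertices $y'_i$. Add two *starters* $(s_1,t_1)$ and $(s_2,t_2)$ of weight zero. For each transfer $i$ add a *trunk* $(y_i,y'_i)$.

Let $\xi^i$ consist of the two standard flows of $i$ and two units on its trunk. This flow is acyclic and is negative only on register arcs. It is nonzero on at most three register arcs, where it equals the rates at which transfer $i$ changes the registers.

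Multiply all panel weights by an integer $Z$ with $Z/4-2>3c(m)$. Let $\rho_i$ be the rank of $i$. For a large integer $\Lambda$, choose the integer weight $w_i$ of each trunk so that
$$\Lambda+\rho_iZ/4\ \le\ \operatorname{cost}(\xi^i)\ <\ \Lambda+\rho_iZ/4+2. \tag{5}$$
We have $w_i=\Lambda/\gamma+O(1)$ and $\gamma<2$. So we can fix $\Lambda$ with $2w_i\ge\Lambda+Z$ for all $i$.

There are only four ranks and three possible costs of a standard panel flow. Hence all weights can be taken from a finite list that depends only on $c$, and the core is computable from the machine.

**Lemma 4.4** *Suppose that, for given register contents, $i$ is the unique enabled transfer of least rank. Let $\xi\ne\xi^i$ be an acyclic integer flow in the core with supply one at each of $s_1,s_2$ and demand one at each of $t_1,t_2$. Assume that $\xi\le0$ on the starters, that $\xi\ge0$ on the arcs of empty registers, and that $\xi\le0$ on the arc of $S$ if $S=1$. Then*
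$$\operatorname{cost}(\xi)>\operatorname{cost}(\xi^i)+3c(m).$$

**Proof:** The trunks and starters form a cut with net flow 2, and $|\xi_e|\le2$ on every arc. If two or more trunks are used, the cost is at least $\Lambda+Z$. Otherwise one trunk $j$ carries 2 and the starters carry nothing.

In the latter case, if $\xi\ne\xi^j$, Lemma 4.3 again gives cost at least $\Lambda+Z$. If $\xi=\xi^j$, the sign conditions say that $j$ is enabled, so $\rho_j\ge\rho_i+1$.

In all cases the cost is at least $\Lambda+(\rho_i+1)Z/4$. The claim follows from (5) and the choice of $Z$. □

### 4.3 The Simulation

We may give arcs positive integer lengths, since an arc of length $\ell$ can be replaced by a path of $\ell$ arcs of the same capacity.

Put $\lambda_0=100(m-1)$. In all three cases of the proof, the register arc of $S$ has capacity 1, starters have capacity $\lambda_0$, and all other arcs have capacity $100m$. An arc that is empty when $\lambda=\lambda_0$ satisfies
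$$f_e\le m(\lambda-\lambda_0)<\lambda\qquad\text{for }\lambda_0\le\lambda<100m. \tag{6}$$
In this range such an arc is never tight, and it is never saturated unless it is the arc of $S$.

**Proof of Theorem 4.1 for $m=2$:** Add to the core the *terminal arcs* $(s,s_j)$ and $(t_j,t)$ for $j=1,2$. They are always tight, and every 2-path equals 1 on them. An arc of positive weight gets its weight as its length. Every other arc gets length 1.

Initially all arcs are tight. The 2-path through the two starters has length 6, and every other 2-path uses a trunk and is longer. So the first iteration saturates the starters and reaches $\lambda_0$, with all other core arcs empty.

Regard the flow on a register arc as the content of its register. Suppose that the starters are saturated, that $\lambda<100m$, and that the registers are in a state reached in Lemma 4.2. Let $i$ be the transfer selected in that state. By (6), $\xi^i$ together with the terminal arcs is a 2-path. Its length is at most $4+\operatorname{cost}(\xi^i)+3c(m)$. Any other 2-path restricts to a flow $\xi$ as in Lemma 4.4 and has length at least $4+\operatorname{cost}(\xi)$. Hence the algorithm chooses $\xi^i$.

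By (6), the step is limited only by the register bounds and by $\lambda\le100m$. The steps of Lemma 4.2 sum to at most $97<100m-\lambda_0$. By induction, the algorithm performs exactly the transfers of that lemma, with the same steps.

If the machine halts, the stop transfer is eventually chosen. It raises $\lambda$ to $100m$ and saturates all arcs leaving $s$, so the run ends. If the machine does not halt, the run is infinite and $\lambda\le100m-3$ throughout. The optimum is still $100m$, since the augmentation of the stop transfer is available at every stage after the first. □

For $m\ge3$, see Appendices A and B.

## 5 Conclusions

Convexity of the counting rule decides whether shortest augmentations work for multiroute flows. For two routes the threshold is at $c(2)=2$. Above it, the number of iterations is polynomial in the size of the graph. At it, the algorithm terminates on integer data but can be arbitrarily slow. Below it, termination on bounded integer data is undecidable.

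Two quantitative questions remain. We do not know whether the factor $m$ in the bound $6m|V||A|$ is necessary. Also, the bound of Theorem 2.2 is polynomial only for fixed $m$, and we have not characterized the families of convex rules that stay polynomial as $m$ grows.

## APPENDIX A

**Proof of Theorem 4.1 for $m\ge3$ and $c(3)>2$:** Here $c(2)\ge2$. Put $\eta=\min\{1,c(3)-2\}>0$. We force $m-2$ of the paths to pass through every core arc of positive weight. The remaining two paths then pay the increments $\Delta_{m-1}$ and $\Delta_m$ on these arcs.

*Construction.* Start with the core and its four terminal arcs. Call the core arcs of positive weight *inner*. Partition the core vertices into *classes*: $\{s_1,s_2\}$, $\{t_1,t_2\}$, the two ends of each register arc, and singletons. The inner arcs form an acyclic graph on the classes. So we can number the classes and inner arcs together by $1,\dots,n$, with $\{s_1,s_2\}$ first, $\{t_1,t_2\}$ last, and each inner arc after its tail class and before its head class.

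For each number $h$, create new vertices $a_h,b_h$ carrying that number, with $a_h=b_h$ if $h$ numbers a class. Add $m-2$ parallel *gates* from $s$ to $a_1$, from $b_h$ to $a_{h+1}$ for each $h<n$, and from $b_n$ to $t$.

Let the inner arc $e=(v,v')$ have number $h$, and let the classes of its ends have numbers $h'<h<h''$. Replace $e$ by the following arcs:

- a *main arc* $(a_h,b_h)$ of length $w_e$, with $m-2$ new starters parallel to it;
- two parallel *connectors* $(v,a_h)$ of length $\Omega(h-h')$;
- two parallel connectors $(b_h,v')$ of length $\Omega(h''-h)$.

Gates, starters, terminal arcs and register arcs have length 1. Capacities are as in Section 4.3. Let $W$ be $c(m)$ times the total length of all arcs other than connectors, and choose an integer $\Omega>W/\eta$. Such an $\Omega$ is computable from fixed rational bounds on $c(m)$ and $\eta$.

For $1\le h<n$, let $K_h$ be the cut separating $s$ and the vertices numbered at most $h$ from the rest. It consists of $m-2$ gates, the two original starters and some connectors, all directed forwards. The length of a connector is $\Omega$ times the number of these cuts that contain it. There are exactly $m$ arcs at each of $s$ and $t$, so every $m$-path equals 1 on them.

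*The first iteration.* All arcs are tight. The $m$-path consisting of all gates, starters and terminal arcs has length at most $W<\Omega$. So a shortest $m$-path uses no connector. By the cuts $K_h$, it uses every gate and both original starters. For each inner arc it then uses $m-2$ distinct arcs from $a_h$ to $b_h$, and these are the starters because $w_e>1$. The first iteration therefore reaches $\lambda_0$ with all starters saturated and all gates and terminal arcs tight. Every other arc is empty.

*Later iterations.* Assume inductively that the starters are saturated, that the gates are tight, that $\lambda<100m$, and that the registers are in a state reached in Lemma 4.2. Let $i$ be the selected transfer.

Lift $\xi^i$ as follows. Put 1 on gates and terminal arcs, and 0 on starters. Keep the values on register arcs. For each inner arc $e$, put $m-2+\xi^i_e$ on its main arc, and in each of its two connector pairs put one unit on $\xi^i_e$ of the connectors. By (6) this is an $m$-path. Its connectors contribute exactly $2\Omega(n-1)$ to its length, and its other arcs contribute at most $W$.

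Let $x$ be a shortest $m$-path. Gates have $x_e\le1$ and starters have $x_e\le0$, so the connectors in each $K_h$ carry a net amount of at least 2. Over the connectors of $K_h$ we therefore have $\sum c(|x_e|)\ge2$. Moreover, $\sum c(|x_e|)\ge2+\eta$ whenever $\sum|x_e|\ge3$. Since $\eta\Omega>W$, comparison with the lift shows that $\sum|x_e|=2$ in every $K_h$. Thus $x$ is nonnegative on connectors, equals 1 on all gates, and vanishes on the original starters.

For an inner arc $e$ numbered $h$, let $\xi_e\in\{0,1,2\}$ be the total on the connectors entering $a_h$. By conservation this is also the total on those leaving $b_h$. The arcs from $a_h$ to $b_h$ carry $m-2+\xi_e>0$ in total. A negative starter among them would form a cycle with the main arc. So these starters carry zero, and the main arc carries $m-2+\xi_e$.

Together with the values of $x$ on register arcs, $\xi$ is a flow in the core with the supplies, demands and signs required in Lemma 4.4. It is acyclic because it is nonnegative on inner arcs.

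For $\xi_e=0,1,2$, the difference $c(m-2+\xi_e)-c(m-2)$ equals $0$, $\Delta_{m-1}$ and $\gamma\Delta_{m-1}$ respectively. Let $L_0$ be the sum of $2\Omega(n-1)$, the number of gates and terminal arcs, and $c(m-2)\sum_ew_e$. Then
$$L_0+\Delta_{m-1}\operatorname{cost}(\xi)\ \le\ L(x)\ \le\ L_0+\Delta_{m-1}\operatorname{cost}(\xi^i)+3c(m),$$
where the second inequality compares $x$ with the lift. Since $\Delta_{m-1}\ge1$, Lemma 4.4 gives $\xi=\xi^i$.

Thus every shortest $m$-path performs transfer $i$, keeps the gates tight and keeps the starters saturated. By (6), its step is limited only by the register bounds and by $\lambda\le100m$. The proof now ends as in Section 4.3. □

## APPENDIX B

**Proof of Theorem 4.1 for $m=3$ and $c(2)=c(3)=2$:** We repeat Sections 4.2 and 4.3 with three units. Here $g=3$ and $B=2$, and we redefine $\operatorname{cost}(\xi)=\sum_ew_ec(|\xi_e|)$.

Add a third source $s_3$ to each panel. Give it arcs of weight $D$ to every end vertex attached to ports, and to the vertices $o$ and $y$ of every divider. In a standard flow through ports, the third unit uses the arc $(s_3,y_i)$. In a divider it enters where the unit from $s_2$ enters. The transfer consuming $H_k$ then has value $-3$ on the register arc, as required.

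We verify Lemma 4.3 in this setting. Standard flows cost at most $3D+2B$, while a flow using four or more source arcs costs at least $4(D-6)=3D+2B+1$. So assume that one arc is used at each source, and decompose the flow into paths $P_1,P_2,P_3$, each avoiding the other sources.

Suppose $y_i$ is attached to ports. The standard cost is $3D+1$. Case 2 of Lemma 4.3 shows that $P_1\cup P_2$ weighs at least $2D+2$ unless these two paths are standard, and the arc at $s_3$ adds $D$. If they are standard and $P_3$ enters at $y_j\ne y_i$, then $P_3$ uses a further arc of weight 2 at $y_j$.

Suppose $y_i$ is in a divider. Let $n_o,n_p,n_y$ be the numbers of units entering at $o,p,y$. They sum to 3, with $n_p\le1$ and $n_y\le2$. The cost, less $3D$, is
$$n_p(B-1)+Bc(n_o)+Bc(n_o+n_p)\quad\text{for end vertex }y,$$
$$n_p(B-1)+Bc(n_o)+Bc(n_y)\quad\text{for end vertex }p.$$
The first expression is $2B-1$ for the standard flow, where $n_o=0$, and is at least $2B$ otherwise. The second is $2B$ for the standard flow, where $n_o=3$, and is at least $3B-1=2B+1$ otherwise. So Lemma 4.3 holds.

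The core now has three starters $(s_j,t_j)$, and $\xi^i$ puts three units on its trunk at cost $2w_i$. Choose the $w_i$ by (5). Then $w_i=\Lambda/2+O(1)$, so we can fix $\Lambda$ with $3w_i\ge\Lambda+Z$ for all $i$. The trunks carry a total of at least 3. If two or more are used, then $\sum c(|\xi_e|)\ge3$ over the trunks, and the cost is at least $\Lambda+Z$. Otherwise one trunk carries 3 and the starters carry nothing. The rest of the proof of Lemma 4.4 is unchanged.

Finally, add six terminal arcs and assign lengths and capacities as in Section 4.3. The first iteration uses the three starters, with length 9, because any other 3-path uses a trunk and is longer. It reaches $\lambda_0=200$. The remainder of Section 4.3 applies with the constant 4 replaced by 6. □
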